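# DISTRIBUTION-FREE EMPIRICAL BEST PREDICTION FOR SMALL AREA INFERENCE WITH BINARY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of small area proportions under a mixed logistic model in which the area sample sizes are bounded and the distribution of the random effects is entirely unknown. Without covariates, the best predictor (BP) is then not identified. We show that a continuous covariate removes the need for a distributional assumption. Two empirical best predictors (EBP), one based on moments and one on nonparametric maximum likelihood, have mean squared error (MSE) within $(\log m)^C/m$ of that of the BP, where $m$ is the number of areas. For the first we give an MSE estimator whose bias is $o(m^{-1})$ under every random effect distribution. With a single area level covariate, we determine the minimax excess MSE of each area up to a constant factor. The minimax average excess has exact order $(\log m)^4/m$. In contrast, the random effect itself cannot be predicted at any polynomial rate, even when its density is known to be within a factor $1\pm\epsilon$ of a normal density.

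*Key words and phrases:* Divided differences, empirical best predictor, minimax regret, mixed logistic model, MSE, nonparametric maximum likelihood.

## 1. Introduction

Rates of poverty, disease and unemployment are often needed for areas in which a survey has only a handful of respondents. Such rates are usually predicted from a mixed model, which explains part of the variation between areas by covariates and assigns the rest to random effects. The distribution of these effects is hard to check, so one would like the predictor and its reported accuracy to be valid whatever that distribution is.

For linear models, Prasad and Rao (1990) gave a second order unbiased MSE estimator, and Lahiri and Rao (1995) showed that it survives non-normality of the random effects. See Rao and Rao (2026) for a review. Jiang and Lahiri (2001) developed the corresponding theory for binary data with normal random effects. Their EBP has MSE within $O(m^{-1})$ of that of the BP, and their MSE estimator has bias $o(m^{-1})$. They observe that normality may be replaced, but that the EBP still needs a parametric family. The extension of Jiang (2003) is also parametric.

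There is a real obstacle behind this restriction. The BP of a probability from $n$ binary responses involves $n+1$ moments of that probability, whereas the data identify only $n$ (Robbins (1956)). Recent work on binomial data has accordingly turned to partial identification (Kline and Walters (2021)) or to restricted classes of predictors (Chen and Lei (2025)).

With covariates, Follmann and Lambert (1989) fitted the mixing distribution nonparametrically, and Butler and Louis (1997) gave conditions for identifiability and consistency. The closest work to ours is Marino *et al.* (2019), who proposed the resulting EBP for small areas. Their MSE expansion treats the fit as a finite mixture with a finite dimensional parameter. Li *et al.* (2026) obtain nearly parametric rates for the regression function of a logistic mixture, but these do not cover the additional moment that prediction requires. Nearly parametric regret is known for normal and Poisson data (Jiang and Zhang (2009), Polyanskiy and Wu (2021), Chen and Wu (2026)), where Robbins' obstacle is absent. We know of no convergence rate for an EBP, and no second order unbiased MSE estimator, under the following model.

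**Model.** (i) Given $\alpha_1,\dots,\alpha_m$, the responses $y_{ij}\in\{0,1\}$, $1\le i\le m$, $1\le j\le n_i$, are independent, and
$$P(y_{ij}=1\mid\alpha)=h(x_{ij}^t\beta+\alpha_i),\qquad h(t)=e^t/(1+e^t).$$
The sample sizes satisfy $0\le n_i\le N_0$.

(ii) The covariates $x_{ij}=(z_{ij},u_{ij})$ are nonrandom. The continuous part $z_{ij}$ lies in $Z=[-1,1]^q$, $q\ge1$, and the *class* $u_{ij}$ lies in a fixed finite set $U$ of vectors. The unknown coefficient is split accordingly as $\beta=(b,\gamma)$.

(iii) The $\alpha_i$ are iid with an unknown distribution $G$, which absorbs the intercept.

Section 2 expresses the BP through the marginal regression curve, and Section 3 defines two EBPs. Section 4 shows that both nearly attain the parametric rate, and finds the exact minimax rate in the area level model. Section 5 gives the MSE estimator. Section 6 shows that no such theory is possible for the random effect itself. Section 7 discusses the assumptions, and all proofs are in Section 8.

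## 2. The best predictor

Write $\theta=(\beta,G)$. We allow $G$ to be any distribution on $[-\infty,\infty]$, and put
$$\Theta=\Theta(\kappa)=\Big\{\theta:\ |\beta|\le B_0,\ |b|\ge\kappa,\ \int h'\,dG\ge\kappa\Big\}.$$
The bound $B_0$ is known, but $\kappa>0$ is not. The last inequality serves only to make the results uniform. Every distribution on the real line satisfies it for some $\kappa$.

Fix an area $i$, which may depend on $m$. The quantity to be predicted is
$$\zeta_i=\sum_{v\in V_i}w_v\,h(v^t\beta+\alpha_i),\tag{2.1}$$
where $V_i\subset Z\times U$ is a finite set of any size, and the known weights $w_v\ge0$ sum to one. Typically the weights describe the covariates in the population of the area.

For a list $x=(x_1,\dots,x_n)$ of covariate values and $y\in\{0,1\}^n$, let $t_j=x_j^t\beta$, $y_j^*=2y_j-1$, $y_\cdot=\sum_jy_j$, and
$$f_\theta(y\mid x)=\int\prod_{j=1}^nh\big(y_j^*(t_j+\alpha)\big)\,dG(\alpha).$$
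With $x_i=(x_{ij})_j$ and $y_i=(y_{ij})_j$, the BP of $\zeta_i$ is $\delta_{y_i}$, where
$$\delta_y=\frac{g_y}{f_y},\qquad f_y=f_\theta(y\mid x_i),\qquad g_y=\sum_vw_vf_\theta\big((y,1)\mid(x_i,v)\big).\tag{2.2}$$
Its MSE is
$$d_i(\theta)=\sum_{v,v'}w_vw_{v'}f_\theta\big((1,1)\mid(v,v')\big)-\sum_yg_y\delta_y.\tag{2.3}$$
The *regret* of a predictor $\hat\zeta$ is
$$R_i(\hat\zeta)=\mathrm{MSE}(\hat\zeta)-d_i(\theta)=E(\hat\zeta-\delta_{y_i})^2.$$

The numerator $g_y$ concerns one more respondent than was observed. However, all these probabilities are local functionals of the single curve
$$F(t)=\int h(t+\alpha)\,dG(\alpha).$$
Let $[t_1,\dots,t_n]$ denote the divided difference in the variable $s$, with repeated nodes allowed. Let $\phi(s)=s/(e^s-1)$, with $\phi(0)=1$.

**LEMMA 2.1.** *For every $G$ and every $y\neq0$,*
$$f_\theta(y\mid x)=(-1)^{y_\cdot+1}\,[t_1,\dots,t_n]\Big\{F(s)\prod_{j=1}^n\phi\big(y_j^*(s-t_j)\big)\Big\}.\tag{2.4}$$

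Single responses reveal the regression functions $M_u(z)=F(z^tb+u^t\gamma)$, and the gradient of $M_u$ gives the direction $\omega=b/|b|$. To use (2.4) we also need $|b|$ and the differences $t_j-t_1$. These come from pairs of respondents. For $x=(x_1,x_2)$, the identity underlying conditional logistic regression is
$$f_\theta((1,0)\mid x)=e^{t_1-t_2}f_\theta((0,1)\mid x).\tag{2.5}$$
The difference of these two probabilities is $F(t_1)-F(t_2)$. Hence, if both units have class $u$ and $D=(z_1-z_2)^t\omega$,
$$f_\theta((1,0)\mid x)\int_0^{|b|}e^{-sD}ds=\int_0^1\omega^t\nabla M_u\big(z_2+s(z_1-z_2)\big)\,ds.\tag{2.6}$$
Indeed, both sides equal $\{F(t_1)-F(t_2)\}/D$ if $D\ne0$, and $|b|F'(t_1)$ if $D=0$.

*Example 2.1.* (Area level model) Suppose that $x_{ij}=z_i$ is scalar, $n_i=n\ge2$, and $\zeta_i=p_i=h(bz_i+\alpha_i)$. Let $f_r(z)$ be the probability of $r$ successes at covariate value $z$, and put
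$$\mu=\sum_r\frac rnf_r,\qquad \nu=\sum_r\frac{r(n-r)}{n(n-1)}f_r.$$
Differentiating under the integral gives $\mu'=b\nu$ and $f_r'/f_r=b\{r-nE(p\mid r)\}$. Therefore
$$E(p_i\mid y_{i\cdot}=r)=\frac rn-\frac{\nu(z_i)f_r'(z_i)}{n\,\mu'(z_i)f_r(z_i)}.\tag{2.7}$$
The right side involves only observable probabilities. It resembles Tweedie's formula (Efron (2011)), but the derivative is taken in the covariate instead of the response. The relation $\mu'=b\nu$ is the familiar attenuation of marginal slopes (Neuhaus *et al.* (1991)).

## 3. Two empirical best predictors

Put $L=\log m$ and fix $c_0>0$. Call two classes, possibly equal, *linked* if at least $c_0m$ areas contain two distinct sampled units, one from each. We use the following conditions on the design.

**(C1)** For each $u\in U$ and each axis-parallel cube $Q\subset Z$ of side at least $L^{-3}$, at least $c_0m\,\mathrm{vol}(Q)$ sampled units have covariates in $Q\times\{u\}$.

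**(C2)** Some class $u_*$ is linked with itself.

**(C3)** Any two different classes occurring among $x_{i1},\dots,x_{in_i}$ and the points of $V_i$ are linked.

Condition (C1) is the fixed design form of a covariate density bounded away from zero. The continuous covariates may be at the area level or the unit level. If there is only one class, (C3) is empty and (C2) says that a positive fraction of the areas have at least two respondents.

The first predictor is of the type proposed by Marino *et al.* (2019). Let $\hat\theta$ maximize $\prod_{l=1}^mf_\theta(y_l\mid x_l)$ over $|\beta|\le B_0$ and all $G$ on $[-\infty,\infty]$. A maximizer exists by compactness. The *likelihood EBP* is $\hat\zeta_i^{ML}=\delta_{y_i}(\hat\theta)$.

The second predictor solves the identities of Section 2 and never estimates $G$. It uses smooth truncations. Fix a $C^\infty$ function $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $T=2B_0\max_{x\in Z\times U}|x|$, and define
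$$\tau(s)=s\chi(s/T),\qquad \langle s\rangle=\{|s|^2+L^{-2}\chi(L|s|)\}^{1/2},$$
the latter for scalars or vectors. Thus $\tau$ is bounded and is the identity on $[-T,T]$. Also $\langle s\rangle\ge\max(|s|,1/L)$, and $\langle s\rangle=|s|$ when $|s|\ge2/L$. Let $k=\lceil KL\rceil$ with $K=3/\operatorname{arcsinh}\{\pi/(2T)\}$.

The following steps use only the responses from areas $l\ne i$.

*Step 1.* For each $u$, let $\hat M_u$ be the least squares polynomial in $z$, of total degree at most $k$, fitted to the responses of class $u$. Put $\hat\omega=\nabla\hat M_{u_*}(0)/\langle\nabla\hat M_{u_*}(0)\rangle$.

*Step 2.* For linked $u,u'$, let $I(u,u')$ be the set of areas $l\ne i$ containing two distinct units of these classes. In each, choose such a pair without reference to the responses, and label them 1 (class $u$) and 2 (class $u'$). With sums over $I(u_*,u_*)$, put $\hat D_l=(z_{l1}-z_{l2})^t\hat\omega$ and $\hat W=m^{-1}\sum y_{l1}(1-y_{l2})$. Let $\hat\lambda$ solve the following version of (2.6):
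$$\lambda\chi(L\hat W)+\frac1m\sum y_{l1}(1-y_{l2})\int_0^\lambda e^{-\tau(s)\hat D_l}ds=\frac1m\sum\int_0^1\hat\omega^t\nabla\hat M_{u_*}\big(z_{l2}+s(z_{l1}-z_{l2})\big)ds.\tag{3.1}$$
The left side is an increasing bijection of the real line, so there is exactly one root. Put $\hat b=\tau(\hat\lambda)\hat\omega$ and $\hat\xi=\hat\omega/\langle\hat\lambda\rangle$.

*Step 3.* Put $\hat\gamma(u,u)=0$. For linked $u\ne u'$, with sums over $I(u,u')$, estimate $(u-u')^t\gamma$ by
$$\hat\gamma(u,u')=\tau\left(\log\frac{\langle m^{-1}\sum y_{l1}(1-y_{l2})\rangle}{\langle m^{-1}\sum\exp\{(z_{l1}-z_{l2})^t\hat b\}(1-y_{l1})y_{l2}\rangle}\right).$$

*Step 4.* Let $x$ be a list of length $n\le N_0+2$ whose different classes are pairwise linked. Put $\hat t_j=(z_j-z_1)^t\hat b+\hat\gamma(u_j,u_1)$ and
$$\hat F(s)=\sum_{j=1}^n\chi_j(s)\,\hat M_{u_j}\big(z_j+(s-\hat t_j)\hat\xi\big),\tag{3.2}$$
where
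$$\chi_j(s)=\chi\big(L^4(s-\hat t_j)\big)\prod_{j'<j}\big\{1-\chi\big(L^4(s-\hat t_{j'})\big)\big\}.$$
For $y\neq0$, define $\hat f(y\mid x)$ by (2.4) with $\hat F$ and $\hat t_j$ in place of $F$ and $t_j$. Put $\hat f(0\mid x)=1-\sum_{y\ne0}\hat f(y\mid x)$.

Substituting $\hat f$ in (2.2) gives $\hat f_y$ and $\hat g_y$. Put $\hat\delta_y=\hat g_y/\langle\hat f_y\rangle$, and let $\hat d_i$ be (2.3) with these estimates inserted. The *moment EBP* is $\hat\zeta_i=\hat\delta_{y_i}$.

## 4. Asymptotic behavior of the EBP when $m\to\infty$

Throughout, $m$ is sufficiently large, and $c,C$ are positive constants whose values may change. They may depend on the fixed quantities in the assumptions, but not on $m$, $i$, the particular design, the target, or $\theta\in\Theta$. We write $\Lambda$ for a quantity of the form $C(\log m)^C$.

**THEOREM 4.1.** *Under* (C1)–(C3),
$$\sup_{\theta\in\Theta}R_i(\hat\zeta_i)\le\frac\Lambda m\qquad\text{and}\qquad\sup_{\theta\in\Theta}R_i(\hat\zeta_i^{ML})\le\frac\Lambda m.$$

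No moment, tail or smoothness condition is placed on $G$. If $n_i\ge1$, the sample proportion has regret at least $f_0\delta_0^2\ge c$. The relative savings loss considered by Jiang and Lahiri (2001) is therefore $O(\Lambda/m)$ under every random effect distribution.

Some logarithmic factor is necessary, and in the area level model it can be found exactly. Let $\mathcal G(\sigma,\epsilon)$ be the set of distributions with a density between $(1-\epsilon)\varphi_\sigma$ and $(1+\epsilon)\varphi_\sigma$, where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. Put
$$\rho(z)=\frac{\sqrt{1-|z|}}{\log m}+\frac1{(\log m)^2}.$$
In Example 2.1, estimate each $f_r$ by least squares regression of the indicators $1_{(y_{l\cdot}=r)}$, $1\le l\le m$, on polynomials of degree at most $k$. Let $\hat p_i$ be the result of inserting these fits in (2.7) and truncating to $[0,1]$. If the denominator vanishes, take the sample proportion.

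**THEOREM 4.2.** *In Example 2.1, suppose that each interval $Q\subset[-1,1]$ of length $|Q|\ge L^{-3}$ contains between $c_0m|Q|$ and $C_0m|Q|$ of the $z_l$.*

i) *Uniformly over $\theta\in\Theta$ and $i$,*
$$R_i(\hat p_i)\le\frac{C}{m\rho(z_i)^3},\qquad \frac1m\sum_{i=1}^mR_i(\hat p_i)\le C\,\frac{(\log m)^4}m.$$

ii) *Fix $b\ne0$, $\sigma>0$ and $0<\epsilon<1$. There is $c>0$ such that all predictors $\check p_1,\dots,\check p_m$, even those using $b$, $\sigma$ and $\epsilon$, satisfy*
$$\sup_{G\in\mathcal G(\sigma,\epsilon)}R_i(\check p_i)\ge\frac{c}{m\rho(z_i)^3}\ \text{ for each } i,\qquad\sup_{G\in\mathcal G(\sigma,\epsilon)}\frac1m\sum_{i=1}^mR_i(\check p_i)\ge c\,\frac{(\log m)^4}m.$$

For $|b|\le B_0$ and small $\kappa$, the family in ii) lies in $\Theta$, so these are the minimax rates. Ignorance of $G$ costs a factor $(\log m)^3$ in the interior of the design, $(\log m)^6$ at its ends, and $(\log m)^4$ on average. The order is the same whether $G$ is arbitrary or known to be almost normal.

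## 5. The MSE of the empirical best predictor

By Theorem 4.2, the regret cannot be ignored if the MSE is wanted to order $o(m^{-1})$. We now estimate it, together with the bias of $\hat d_i$.

Let $Y_l$ be the vector of indicators of the $2^{n_l}$ response patterns in area $l$. Denote its mean by $\pi_l(\theta)$, so that its covariance matrix is $\Sigma_l(\theta)=\mathrm{diag}(\pi_l)-\pi_l\pi_l^t$. Write $Y=(Y_l)_{l\ne i}$ and $\pi(\theta)=(\pi_l(\theta))_{l\ne i}$.

The responses enter Steps 1–4 only through $y_{lj}$, $y_{l1}(1-y_{l2})$ and $(1-y_{l1})y_{l2}$. Each of these is a sum of coordinates of $Y_l$. In this way $\hat f_y$, $\hat\delta_y$ and $\hat d_i$ become smooth functions of $Y$ near the product $S$ of the probability simplices. Let $\partial_l$ and $\partial_l^2$ be the gradient and Hessian in $Y_l$, and define
$$a_i(Y,\theta)=\sum_y\hat f_y\sum_{l\ne i}(\partial_l\hat\delta_y)^t\,\Sigma_l(\theta)\,(\partial_l\hat\delta_y),\qquad B_i(Y,\theta)=\frac12\sum_{l\ne i}\mathrm{tr}\{\Sigma_l(\theta)\,\partial_l^2\hat d_i\}.$$

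**THEOREM 5.1.** *Under* (C1)–(C3), *uniformly over $\theta\in\Theta$,*
$$\mathrm{MSE}(\hat\zeta_i)=d_i(\theta)+a_i(\pi(\theta),\theta)+O(\Lambda m^{-3/2}).\tag{5.1}$$
*Moreover, the estimator*
$$\widehat{\mathrm{MSE}}(\hat\zeta_i)=\hat d_i+a_i(Y,\hat\theta)-B_i(Y,\hat\theta)\tag{5.2}$$
*has mean squared error $O(\Lambda/m)$, and*
$$E\,\widehat{\mathrm{MSE}}(\hat\zeta_i)-\mathrm{MSE}(\hat\zeta_i)=O(\Lambda m^{-3/2})=o(m^{-1}).\tag{5.3}$$

The three terms of (5.2) play the same roles as those in Theorem 5.3 of Jiang and Lahiri (2001). Here the expansion is made in the data from each area, since there is no finite dimensional parameter in which to expand.

## 6. Prediction of the random effect

Under normality, the random effect $\alpha_i$ and the log odds $x^t\beta+\alpha_i$ can be predicted with regret $O(m^{-1})$, just as a probability can. The next theorem shows that this depends critically on the exact form of $G$. Regret is now measured against $E(\alpha_i\mid y_i)$.

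**THEOREM 6.1.** *Fix $\beta$, $\sigma>0$ and $0<\epsilon<1$, all known. For any design allowed by the model and any predictor $\check\alpha_i$,*
$$\sup_{G\in\mathcal G(\sigma,\epsilon)}E\{\check\alpha_i-E(\alpha_i\mid y_i)\}^2\ge\exp\Big\{-\Big(\frac4{\sigma^2}+o(1)\Big)(\log\log m)^2\Big\}.$$

The right side eventually exceeds $m^{-a}$ for every $a>0$. Thus, under (C1)–(C3), the same data give regret $m^{-1+o(1)}$ for an area's proportion and no better than $m^{-o(1)}$ for its log odds.

## 7. Discussion

Neither the continuous covariate nor the second respondent can simply be dropped.

First, suppose that in Example 2.1 the $z_l$ take values in a fixed finite set. The conditional probabilities of the response patterns span a finite dimensional space of rational functions of $e^\alpha$. This space contains the constants, and its members have poles of order at most $n$. Hence it does not contain $h(bz_i+\alpha)^{n+1}$. Take the residual of that function after projection onto the space in $L^2[0,1]$, and add a small multiple of it to $\varphi_\sigma$ on $[0,1]$. This changes the BP but not the law of the data, which is Robbins' obstacle again.

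Second, suppose instead that $n=1$ in that example. Let $\eta$ be independent of $\alpha$, with characteristic function $1/\cosh(\pi t)$. The logistic characteristic function is $\pi t/\sinh(\pi t)$, so a logistic variable plus $\eta$ is distributed as twice a logistic variable. Replacing $(b,\alpha)$ by $(2b,2\alpha+\eta)$ therefore preserves $\mu$ and the law of the data. It halves $Ep(1-p)=\mu'/b$, and so changes the BP.

The results have limitations. They rely on the logistic link and on a distribution $G$ common to all areas. The constants deteriorate as $b\to0$. The powers of $\log m$ in Theorems 4.1 and 5.1 grow with $q$ and $N_0$, and we do not claim that the likelihood EBP attains the exact rates of Theorem 4.2. The truncations in Section 3 were chosen for the proofs, and finite sample performance remains to be studied.

## 8. Proofs

We begin with three facts. First, $|(\log h')'|\le1$, and $\int h'dG\ge\kappa$ forces $G$ to put mass at least $c$ on a fixed compact interval. Hence
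$$e^{-T}\int h'dG\le F'(t)\le e^T\int h'dG\quad(|t|\le T),\qquad f_\theta(y\mid x)\ge c\quad(\theta\in\Theta),\tag{8.1}$$
the latter for lists of length at most $N_0+2$.

Second, we use Bernstein's theorem (Trefethen (2013), Theorem 8.1). A function analytic and bounded by $C$ inside the Bernstein ellipse of parameter $\varrho>1$ about an interval has $j$-th Chebyshev coefficient at most $2C\varrho^{-j}$ in modulus. Now $|h|\le1$ and $|1-h|\le1$ on $|\mathrm{Im}\,t|\le\pi/2$. By the choice of $K$, the Chebyshev truncation of $F$ at degree $k$ approximates $F$ on $[-T,T]$ within $O(m^{-2})$, uniformly in $G$. The same holds for each fixed derivative.

Third, we use Le Cam's two point bound. Let $G_0,G_1$ give data laws $P_0,P_1$ and BPs $\delta^0,\delta^1$. Since $(a-\delta^0)^2+(a-\delta^1)^2\ge(\delta^1-\delta^0)^2/2$ for every $a$, the two regrets of any predictor have sum at least
$$\frac12\sum_{\text{outcomes}}\min(P_0,P_1)\,(\delta^1-\delta^0)^2.\tag{8.2}$$

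**PROOF OF LEMMA 2.1.** For real $\alpha$, consider
$$s\mapsto h(s+\alpha)\prod_{j=1}^n\big\{1-e^{y_j^*(s-t_j)}\big\}^{-1}.$$
This function has period $2\pi\mathrm i$. It tends to zero as $\mathrm{Re}\,s\to-\infty$, and also as $\mathrm{Re}\,s\to\infty$ because some $y_j=1$. Its residues in the strip $-\pi/2<\mathrm{Im}\,s<3\pi/2$ therefore sum to zero.

The residue at $s=-\alpha+\mathrm i\pi$ is $\prod_jh(y_j^*(t_j+\alpha))$. The $j$-th factor of the product equals $-y_j^*\phi(y_j^*(s-t_j))/(s-t_j)$. So the residues at the $t_j$ sum to
$$(-1)^{y_\cdot}[t_1,\dots,t_n]\Big\{h(s+\alpha)\prod_j\phi\big(y_j^*(s-t_j)\big)\Big\}.$$
This proves (2.4) for a point mass at $\alpha$. The cases $\alpha=\pm\infty$ follow by continuity, and integration over $G$ completes the proof. □

Call a smooth function $\Phi$ of $Y$ *regular* if, for each $r\ge0$, all its partial derivatives of order $r$ are $O(\Lambda m^{-r})$ on $S$. Here $\Lambda$ may depend on $r$. Say that $\Phi$ *represents* a quantity $\psi(\theta)$ if $\Phi(\pi(\theta))=\psi(\theta)+O(\Lambda m^{-2})$ uniformly on $\Theta$. Theorems 4.1 and 5.1 rest on the following three lemmas.

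**LEMMA 8.1.** *Under* (C1)–(C3), *the functions $\hat f_y$, $\hat\delta_y$ and $\hat d_i$ are regular. For every $\kappa>0$ they represent $f_y$, $\delta_y$ and $d_i$.*

**PROOF.** Regularity is preserved by three operations.

(a) A smooth function of boundedly many regular functions is regular, if it and its derivatives of each order are $O(\Lambda)$ on their range. This is the chain rule.

(b) If the entries of the vectors $\Phi_l$ are uniformly regular, then $m^{-1}\sum_lY_l^t\Phi_l$ is regular. A derivative of order $r$ consists of an average of derivatives of order $r$, and at most $r$ further terms, each $m^{-1}$ times a derivative of order $r-1$.

(c) A convex combination of uniformly regular functions is regular.

*Step 1.* Let $P$ be a polynomial of degree at most $k$, with supremum norm $\|P\|$ on $Z$. Markov's inequality bounds each first partial derivative by $k^2\|P\|$. So $|P|\ge\|P\|/2$ on some cube in $Z$ of side $(2qk^2)^{-1}$. By (C1), even with area $i$ removed,
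$$\sum_{u_{lj}=u}P(z_{lj})^2\ge cmk^{-2q}\|P\|^2.$$
The least squares fit is thus unique, and its reproducing kernel is $O(\Lambda/m)$ on the diagonal of $Z\times Z$. By the Cauchy–Schwarz inequality the same bound holds off the diagonal.

Let $Z^+=[-1-k^{-2},1+k^{-2}]^q$. Taylor's formula and Markov's inequality give $|P|\le e^q\|P\|$ on $Z^+$. Hence
$$\hat M_u(z)=\frac1m\sum_{u_{lj}=u}A_{lj}(z)\,y_{lj},\tag{8.3}$$
where the polynomials $A_{lj}$ and their derivatives of each order are $O(\Lambda)$ on $Z^+$.

The fit reproduces polynomials of degree at most $k$, in particular the Chebyshev truncation of $F$ evaluated at $z^tb+u^t\gamma$. Therefore, at $Y=\pi(\theta)$,
$$\hat M_u-M_u=O(\Lambda m^{-2})\quad\text{on }Z^+,\text{ with each fixed derivative}.\tag{8.4}$$
This holds for all $G$ and all $|\beta|\le B_0$. On $\Theta$, the vector $\nabla M_{u_*}(0)=bF'(u_*^t\gamma)$ has length at least $c$, by (8.1). So $\hat\omega$ is regular and represents $\omega$.

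*Step 2.* Let $J(\lambda,Y)$ be the left side of (3.1) minus the right side. Since $\tau$ and $\hat D_l$ are bounded,
$$\partial J/\partial\lambda\ge\chi(L\hat W)+c\hat W\ge c/L\quad\text{on }S.\tag{8.5}$$
Also $J(0,Y)=O(\Lambda)$, so $|\hat\lambda|\le\Lambda$. By (a)–(c), $J$ and each of its $\lambda$-derivatives are regular, uniformly over this range of $\lambda$.

Differentiate $J(\hat\lambda,Y)=0$ a total of $r$ times. One term is $\partial J/\partial\lambda$ times an $r$-th derivative of $\hat\lambda$. Every other term is a product of a derivative of $J$ and lower derivatives of $\hat\lambda$, whose orders in $Y$ add up to $r$. By (8.5) and induction, $\hat\lambda$ is regular.

At $Y=\pi(\theta)$, (C2) and (8.1) give $\hat W\ge c$, so $\chi(L\hat W)=0$. Then (2.6) and (8.4) give $J(|b|,\pi(\theta))=O(\Lambda m^{-2})$. By (8.5), $\hat\lambda$ represents $|b|$. Thus $\hat b$ and $\hat\xi$ are regular and represent $b$ and $b/|b|^2$.

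*Step 3.* By (a) and (b), $\hat\gamma(u,u')$ is regular. At $Y=\pi(\theta)$ both averages in its definition are at least $c$. Since $|(u-u')^t\gamma|\le T$, (2.5) shows that it represents $(u-u')^t\gamma$. Hence $\hat t_j$ is bounded, is regular, and represents $t_j-t_1$.

*Step 4.* For $y\ne0$, write $\hat f(y\mid x)=\Psi(\hat t,\hat\xi,\hat M)$, where $\Psi$ is linear in $\hat M=(\hat M_u)$. On the support of $\chi_j$ we have $|(s-\hat t_j)\hat\xi|\le2L^{-3}<k^{-2}$, so only values on $Z^+$ are used.

By the Hermite–Genocchi formula, a divided difference on $n$ nodes is the integral over the simplex of the $(n-1)$-th derivative, evaluated at convex combinations of the nodes. It follows that $\Psi$ is smooth in $(t,\xi)$, also where nodes coincide. For bounded $t$ and $|\xi|\le L$, each of its derivatives is at most $\Lambda$ times the supremum on $Z^+$ of finitely many derivatives of its third argument. Regularity of $\hat f$ now follows from (8.3), (a) and (b).

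Insert the true values $t_j-t_1$, $b/|b|^2$ and $M_u$ in (3.2). The result is $F(t_1+s)\sum_j\chi_j(s)$, and $\sum_j\chi_j=1$ near every node. By Lemma 2.1, $\Psi$ then equals $f_\theta(y\mid x)$ exactly. At $Y=\pi(\theta)$ all three arguments are within $O(\Lambda m^{-2})$ of the true values. So $\hat f(y\mid x)$ represents $f_\theta(y\mid x)$.

By (C3), this applies to every list in (2.2) and (2.3). The lemma follows from (a), (c) and (8.1). □

**LEMMA 8.2.** *If $\Phi$ is regular, then, with $\pi=\pi(\theta)$,*
$$E\{\Phi(Y)-\Phi(\pi)\}^2\le\Lambda/m,\tag{8.6}$$
$$E\Phi(Y)=\Phi(\pi)+\frac12\sum_{l\ne i}\mathrm{tr}\{\Sigma_l(\theta)\,\partial_l^2\Phi(\pi)\}+O(\Lambda m^{-3/2}).\tag{8.7}$$

**PROOF.** We use Lindeberg's replacement argument. Let $Y^{[l]}$ be $Y$ with $Y_{l'}$ replaced by $\pi_{l'}$ for all $l'\ge l$. Thus $Y^{[1]}=\pi$ and $Y^{[m+1]}=Y$. For $l\ne i$,
$$\Phi(Y^{[l+1]})-\Phi(Y^{[l]})=(Y_l-\pi_l)^t\partial_l\Phi(Y^{[l]})+\tfrac12(Y_l-\pi_l)^t\partial_l^2\Phi(Y^{[l]})(Y_l-\pi_l)+O(\Lambda m^{-3}).$$
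The linear terms are martingale differences of size $O(\Lambda/m)$, and the quadratic terms are $O(\Lambda m^{-2})$. This proves (8.6), and also (8.6) with any $Y^{[l]}$ in place of $Y$.

The entries of $m^2\partial_l^2\Phi$ are themselves regular. Hence $E\partial_l^2\Phi(Y^{[l]})=\partial_l^2\Phi(\pi)+O(\Lambda m^{-5/2})$. Since $Y_l$ is independent of $Y^{[l]}$, taking expectations and summing over $l$ gives (8.7). □

The next lemma is a standard entropy argument for maximum likelihood. Chebyshev expansions are used for the same purpose by Li *et al.* (2026).

**LEMMA 8.3.** *Let $\varepsilon_m=m^{-1}\sum_{l=1}^m\|\pi_l(\hat\theta)-\pi_l(\theta)\|_1$. Uniformly on $\Theta$, $E\varepsilon_m^2\le CL^2/m$ and $P(\varepsilon_m>m^{-1/4})\le Ce^{-c\sqrt m}$.*

**PROOF.** With $s=h(\alpha)$, we have $h(t+\alpha)=e^ts/(1-s+e^ts)$. So the integrand defining $f_\theta(y\mid x_l)$ is analytic and uniformly bounded in $s$ on a fixed complex neighborhood of $[0,1]$. It is also Lipschitz in $\beta$.

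Round $\beta$ and the first $CL$ Chebyshev moments of $s$ to a grid of mesh $cm^{-2}$. This divides the set over which the likelihood is maximized into at most $e^{CL^2}$ cells. By Bernstein's theorem, each $f_\theta(y\mid x_l)$ varies by at most $m^{-2}$ within a cell. Choose a representative $\theta'$ of each cell.

Let $H_l^2(\theta')=\sum_y\{f_{\theta'}(y\mid x_l)^{1/2}-f_\theta(y\mid x_l)^{1/2}\}^2$ and $H^2=\sum_lH_l^2$. Then
$$E\prod_l\left\{\frac{f_{\theta'}(y_l\mid x_l)+m^{-2}}{f_\theta(y_l\mid x_l)}\right\}^{1/2}\le\prod_l\Big(1-\frac{H_l^2(\theta')}2+\frac Cm\Big)\le Ce^{-H^2(\theta')/2}.$$
Suppose $H^2(\hat\theta)\ge t\ge1$. The representative of $\hat\theta$ then has $H^2\ge t/2$, and its product on the left is at least one. A union bound gives
$$P\{H^2(\hat\theta)\ge t\}\le C\exp(CL^2-t/4).$$
Both claims follow, because $\varepsilon_m^2\le4H^2(\hat\theta)/m$. □

**PROOF OF THEOREM 4.1.** Since $Y$ is independent of $y_i$,
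$$R_i(\hat\zeta_i)=\sum_yf_y\,E(\hat\delta_y-\delta_y)^2.\tag{8.8}$$
Lemma 8.1 and (8.6) bound this by $\Lambda/m$.

For the likelihood EBP, the convexity of $S$ shows that every regular $\Phi$ satisfies
$$|\Phi(\pi(\hat\theta))-\Phi(\pi(\theta))|\le\Lambda\varepsilon_m.\tag{8.9}$$
Suppose that $\varepsilon_m\le m^{-1/4}$. Apply (8.9) to $\nabla\hat M_{u_*}(0)$, and use (8.4) at both $\theta$ and $\hat\theta$. By (8.1), the product $|b|\int h'dG$ is at least $c$ at $\hat\theta$. Both factors are bounded above, so $\hat\theta\in\Theta(\kappa')$ for a constant $\kappa'>0$.

Lemma 8.1, applied with $\kappa'$, and (8.9) with $\Phi=\hat\delta_y$ now give
$$\max_y|\delta_y(\hat\theta)-\delta_y(\theta)|\le\Lambda(\varepsilon_m+m^{-2}).$$
When $\varepsilon_m>m^{-1/4}$, the EBP and the BP differ by at most one. Lemma 8.3 completes the proof. □

**PROOF OF THEOREM 4.2.** i) The orthonormal Legendre polynomials $\ell_j$ on $[-1,1]$ satisfy
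$$|\ell_j(z)|\le(j+\tfrac12)^{1/2},\qquad|\ell_j'(z)|\le C\min\{j^{5/2},\ j(1-z^2)^{-3/4}\}.$$
The second bound is Theorem 7.32.2 of Szegő (1975) for the Jacobi parameters $(1,1)$. Hence
$$\sum_{j\le k}\{\ell_j(z)^2+\ell_j'(z)^2\}\le C\rho(z)^{-3}.$$
So every polynomial $P$ of degree at most $k$ satisfies
$$P(z)^2+P'(z)^2\le C\rho(z)^{-3}\int P^2,\qquad\int P'^2\le CL^4\int P^2.\tag{8.10}$$
Partition $[-1,1]$ into intervals of a common length $\eta\in[L^{-3},2L^{-3}]$. Bounding $P^2$ below by its minimum on each interval gives
$$\frac1m\sum_lP(z_l)^2\ge c_0\Big(\int P^2-2\eta\int|PP'|\Big)\ge\frac{c_0}2\int P^2.\tag{8.11}$$

The fitted derivative at $z$ is a linear combination of independent indicators. Its squared coefficients sum to $\sup_PP'(z)^2/\sum_lP(z_l)^2$, and likewise for the fitted value. By (8.10) and (8.11), both have variance at most $C/\{m\rho(z)^3\}$. Their biases are $O(\Lambda m^{-2})$ by the argument for (8.4), since $f_r$ is bounded and analytic in $t=bz$ on the same strip as $F$.

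The true denominator in (2.7) is at least $c$ in modulus. So (2.7) is Lipschitz in the vector $(f_r,f_r')_r$ on a ball of fixed radius about its true value. Outside that ball, the truncated predictor errs by at most one. In both cases its distance from the BP is at most $C$ times the error in this vector. This proves the first bound.

For the second, group the $z_i$ into intervals of length $L^{-2}$, starting from each endpoint. This gives
$$\frac1m\sum_i\rho(z_i)^{-3}\le CL^4\sum_{j\ge0}(1+\sqrt j)^{-3}\le CL^4.$$

ii) Fix $z_0\in[-1,1]$. Changing the signs of $z$ and $b$ if necessary, assume $z_0\ge0$. In this part, $x=1-z\in[0,2]$ and $x_0=1-z_0$. Let $N=\eta L$, with a small constant $\eta$ chosen below. Put
$$\varrho(x)=\sqrt x/N+N^{-2},\qquad\varrho_0=\varrho(x_0),$$
so that $\varrho_0$ has the same order as $\rho(z_0)$.

*A localized function.* With $\Omega(v)=(\sin v/v)^{4n+4}$, define
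$$A(x)=\Big(\frac{x-x_0}{\varrho_0}\Big)^ne^{-N(x-x_0)^2}\big\{\Omega(N\sqrt x-N\sqrt{x_0})+\Omega(N\sqrt x+N\sqrt{x_0})\big\}.$$
The expression in braces is even in $\sqrt x$, so $A$ is entire. It is real on the real line, and $A^{(n)}(x_0)\ge\varrho_0^{-n}$. We claim that
$$|A^{(j)}(x)|\le C\varrho_0^{-j}\big(1+|x-x_0|/\varrho_0\big)^{-1},\qquad0\le x\le2,\quad 0\le j\le n+1.\tag{8.12}$$
To see this, put $v=N|\sqrt x-\sqrt{x_0}|$. Then
$$(1+v)^{-1}\le\varrho(x)/\varrho_0\le1+v,\qquad1+|x-x_0|/\varrho_0\le(1+v)^2.$$
Each complex $w$ with $|w-x|\le\varrho(x)$ has a square root satisfying
$$|\sqrt w-\sqrt x|\le\min\{\varrho(x)^{1/2},\ \varrho(x)/\sqrt x\}\le2/N.$$
On this disc, the three factors of $A(w)$ are therefore bounded by $C(1+v)^{2n}$, $C$ and $C(1+v)^{-4n-4}$. Cauchy's estimate gives $|A^{(j)}(x)|\le C\varrho_0^{-j}(1+v)^{j-2n-4}$, which implies (8.12).

Next, $|\Omega(v)|\le e^{(4n+4)|v|}$ for complex $v$, and $\varrho_0^{-1}\le N^2$. Hence
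$$|A(w)|\le\exp\{C_1N-N(\mathrm{Re}\,w)^2/2\},\qquad|\mathrm{Im}\,w|\le\pi/|b|,\tag{8.13}$$
with $C_1$ independent of $\eta$.

*Two distributions.* Put $a=c_1m^{-1/2}\varrho_0^{n-3/2}$, with $0<c_1\le1$, and define
$$\Delta(t)=aA(1-t/b),\qquad\psi(\alpha)=\frac{\Delta(-\alpha+\mathrm i\pi)-\Delta(-\alpha-\mathrm i\pi)}{2\pi\mathrm i}.$$
The function $\psi$ is real. Integrate $\Delta(w)$ and $\Delta(w)/(1-e^{w-t})$ around the strip $|\mathrm{Im}\,w|\le\pi$. The first has no pole, and the second has the single residue $-\Delta(t)$. This gives a form of Stieltjes' inversion formula:
$$\int\psi(\alpha)\,d\alpha=0,\qquad\int h(t+\alpha)\psi(\alpha)\,d\alpha=\Delta(t).\tag{8.14}$$
By (8.13), $|\psi(\alpha)|\le m^{-1/2}\exp\{(C_1+1)N-N\alpha^2/(4b^2)\}$. Take $\eta=1/\{4(C_1+1)\}$. Then $|\psi|\le\epsilon\varphi_\sigma$ for large $m$. So the densities $\varphi_\sigma$ and $\varphi_\sigma+\psi$ define members $G_0$ and $G_1$ of $\mathcal G(\sigma,\epsilon)$.

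*Comparison.* The derivative $h^{(j)}$ is a polynomial in $h$ of exact degree $j+1$. Thus a polynomial in $h$ of exact degree $d\ge1$ is a linear combination of $1,h,h',\dots,h^{(d-1)}$, with nonzero last coefficient.

By (8.14), passing from $G_0$ to $G_1$ changes $f_r(z)$ by a fixed linear combination of the $aA^{(j)}(x)$, $j\le n-1$. It changes the numerator $E\{p1_{(y_\cdot=r)}\}$ of the BP by a combination of the $aA^{(j)}(x)$, $j\le n$, in which $aA^{(n)}(x)$ has a nonzero coefficient.

Bound the Kullback–Leibler divergence in each area by the chi-square divergence. By (8.1), (8.12) and the upper bound on the design, the total divergence is at most
$$Ca^2\varrho_0^{2-2n}\sum_l\big(1+|z_l-z_0|/\varrho_0\big)^{-2}\le Ca^2m\varrho_0^{3-2n}=Cc_1^2.$$
For small $c_1$, Pinsker's inequality gives $\sum\min(P_0,P_1)\ge1/2$.

By (8.12) with $j=n+1$, there is $c_2>0$ such that $A^{(n)}(1-z_i)\ge\varrho_0^{-n}/2$ whenever $|z_i-z_0|\le c_2\varrho_0$. For such an area, and every value of $y_{i\cdot}$, the two BPs differ by at least
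$$ca\varrho_0^{-n}-Ca\varrho_0^{1-n}\ge c\,(m\varrho_0^3)^{-1/2}.$$
By (8.2), its two regrets sum to at least $c/(m\varrho_0^3)$.

Taking $z_0=z_i$ proves the first bound. For the second, take $z_0=1$. The same pair $G_0,G_1$ then serves for at least $cmL^{-2}$ areas, each contributing $cL^6/m$. □

**PROOF OF THEOREM 5.1.** Write $\pi=\pi(\theta)$, and apply (8.7) to the regular function $\{\hat\delta_y-\hat\delta_y(\pi)\}^2$. Its Hessian in $Y_l$ at $\pi$ is $2(\partial_l\hat\delta_y)(\partial_l\hat\delta_y)^t$. Together with Lemma 8.1 and (8.8), this gives (5.1). Applying (8.7) to $\hat d_i$ gives
$$E\hat d_i=d_i(\theta)+B_i(\pi,\theta)+O(\Lambda m^{-3/2}).\tag{8.15}$$
Both $a_i$ and $B_i$ have the form $m^{-2}\sum_l\mathrm{tr}\{\Sigma_l(\theta)\Phi_l(Y)\}$, where the entries of the matrices $\Phi_l$ are uniformly regular. Changing $(\pi,\theta)$ to $(Y,\hat\theta)$ therefore changes each of them by at most
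$$\frac{\Lambda\varepsilon_m}m+\frac C{m^2}\sum_l\|\Phi_l(Y)-\Phi_l(\pi)\|.$$
By Lemma 8.3 and (8.6), this has expectation $O(\Lambda m^{-3/2})$. Combining this with (5.1) and (8.15) proves (5.3).

Finally, $a_i$ and $B_i$ are always $O(\Lambda/m)$. So (8.6), applied to $\hat d_i$, bounds the mean squared error of (5.2) by $\Lambda/m$. □

**PROOF OF THEOREM 6.1.** We use moment matching in the variable $w=e^\alpha$. Let $N=\lceil K_1L\rceil$ for a large constant $K_1$, let $\eta=N^{-2}$, and put
$$P(w)=\frac1{N!\,(1-\eta)^N}\frac{d^N}{dw^N}\{(w-\eta)^N(1-w)^N\},\qquad Q(w)=\prod_{j=1}^{n_i}\big(1+e^{x_{ij}^t\beta}w\big).$$
Up to sign, $P$ is the Legendre polynomial of $[\eta,1]$. On that interval it is bounded by one and orthogonal to all polynomials of degree less than $N$. Also, $1/Q(w)$ is the conditional probability that $y_i=0$.

Under $G_0=N(0,\sigma^2)$, the density of $w$ on $[\eta,1]$ is at least $\varphi_\sigma(2\log N)$. Define $G_1$ by adding $aQ(w)P(w)$ to this density on $[\eta,1]$, where
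$$a=c\exp\{-2(\log N)^2/\sigma^2\}.$$
The perturbation integrates to zero, because $Q$ has degree $n_i<N$. For small $c$, we have $G_1\in\mathcal G(\sigma,\epsilon)$.

Multiply the conditional probability of any response pattern in any area by $Q$. The product is analytic and uniformly bounded on a fixed complex neighborhood of $[0,1]$. For large $K_1$, Bernstein's theorem puts it within $m^{-2}$ of a polynomial of degree less than $N$. By orthogonality, each pattern probability changes by $O(m^{-2})$. So the two data laws are within $O(m^{-1})$ in total variation.

The probability of $\{y_i=0\}$ is unchanged, and is at least $c$. Integrating by parts $N$ times, we find that $E\{\alpha_i1_{(y_i=0)}\}$ changes by
$$a\int_\eta^1P(w)\log w\,dw=-\frac aN\int_\eta^1\Big\{\frac{(w-\eta)(1-w)}{w(1-\eta)}\Big\}^Ndw.$$
On $[1/N,2/N]$ the last integrand is at least $(1-1/N)^N(1-2/N)^N\ge c$. Hence the two BPs differ by at least $caN^{-2}$ on $\{y_i=0\}$.

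By (8.2), the larger regret is at least $ca^2N^{-4}$. Since $\log N=\log\log m+O(1)$, the theorem follows. □
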